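# NEARLY MINIMAL HESSIAN MODIFICATION IN ONE LANCZOS PASS WITH BOUNDED STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified Lanczos method replaces the Lanczos tridiagonal matrix $T$ by a positive-definite matrix $T+E$. The known bounds on $\|E\|$ are of the size of the entries of $T$, although the least change that raises every eigenvalue to a tolerance $\delta$ has norm $\mu=\max\{0,\delta-\lambda_{\min}(T)\}$. For each $0<\varepsilon\le1$ we describe a method whose search direction solves a modified system with $T+E\succeq\delta I$ and $\|E\|\le(1+\varepsilon)\mu$. It makes one Lanczos pass and, besides $T$, stores $O(1/\varepsilon)$ vectors, independently of the dimension, the number of steps and $\|T\|/\delta$. The matrix $E$ is symmetric, but in general neither diagonal nor semidefinite.

We also show that no bound proportional to $\mu$ is possible for a method that fixes the rows of $E$ with bounded look-ahead and leaves matrices $T\succeq\delta I$ unchanged. For such methods with the look-ahead of Nash's algorithm, we attain $\|E\|\le\mu+\zeta$ with $E$ diagonal, where $\zeta$ is the largest subdiagonal element, and the coefficient of $\zeta$ is best possible. All results assume exact arithmetic, including exact scalar computations with $T$.

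**Key words.** unconstrained optimization, truncated-Newton algorithm, modified matrix factorization, Lanczos algorithm, Gauss–Radau quadrature

## 1. Introduction

A Newton-type method for minimizing a function of $n$ variables obtains its search direction from the equation $Gp=-g$, where $g$ is the gradient and $G$ the Hessian. When $G$ is not safely positive definite, it is replaced by a matrix that is. The change should be small, since it discards information about the function.

If $G$ can be stored, there are many modified Cholesky factorizations for this purpose (Gill and Murray (1974), Schnabel and Eskow (1990), Cheng and Higham (1998); see the survey of Fang and O'Leary (2008)). For large problems only products $Gv$ may be available. The Lanczos form of the conjugate-gradient method (Paige and Saunders (1975)) then generates a tridiagonal matrix $T$ one row at a time, and it is $T$ that is modified (O'Leary (1982), Nash (1984)). Zhou, Griffin and Akrotirianakis (2009) make adaptive modifications within the conjugate-gradient iteration itself.

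Let $\gamma$ and $\zeta$ be the largest magnitudes of the diagonal and subdiagonal elements of $T$, and let $\delta>0$ be a tolerance. Nash (1984, Theorem 2) proved that his diagonal modification satisfies $\|E\|\le3(\delta+\gamma+\zeta)$. Ansari-Önnestam, Forsgren and Gill (2026, Proposition 4.1) extended the algorithm to variable target pivots. For the fixed target $\delta$ their bound is

$$\|E\|\le\delta+\gamma+2\zeta, \tag{1}$$

and this is the best bound we know for a method of this kind.

These results leave two difficulties. First, the bounds do not become small when $T$ is nearly positive definite. The natural measure of the change required in a symmetric matrix $A$ is

$$\mu_\delta(A)=\max\{0,\ \delta-\lambda_{\min}(A)\},$$

since $A+E\succeq\delta I$ forces $\|E\|\ge\mu_\delta(A)$. The right-hand side of (1) is the Gerschgorin estimate of $\mu_\delta(T)$, and can exceed it by any factor. Second, the algorithms bound the pivots of $T+E$ from below, but not its eigenvalues.

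The shift $E=\mu_\delta(T)I$ has neither defect, but it is not known until the Lanczos process stops. To use it, one can keep all the Lanczos vectors or generate them a second time, as in Gould, Lucidi, Roma and Toint (1999). Alternatively, one can solve for a fixed list of shifts simultaneously, as in Dussault and Orban (2021). To contain a safe shift within a factor $1+\varepsilon$ of every $\mu$ between $\delta$ and $\|G\|$, the list must have length of order $\varepsilon^{-1}\log(\|G\|/\delta)$.

We show that the factor $1+\varepsilon$ can be reached in one pass with $O(1/\varepsilon)$ vectors, with no dependence on $\|G\|/\delta$ (Theorem 1). The method corrects the least eigenvalue of $T$ by a rational function whose only pole is at the origin. This works until the other eigenvalues come too close to the first. At that moment the last component of the modified solution passes through zero. We prove that the solution at the crossing remains valid however the Lanczos process continues, so it need never be updated again.

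Several ingredients are known. Rational functions with prescribed poles can be applied in little storage (Chen, Greenbaum, Musco and Musco (2022), Casulli and Simunec (2024)). Unnormalized Lanczos recurrences avoid breakdown (Forsgren and Odland (2014)). Altering the last diagonal element of $T$, and bounding a resolvent by a polynomial, are devices of Gauss–Radau quadrature (Golub and Meurant (2010)). Judging a Krylov iterate by its backward error is the theme of Dereziński, Nakatsukasa and Rebrova (2026); here the perturbed matrix must also be positive definite.

The main result is stated in § 2.1. In § 2.2 we improve (1) for diagonal modifications, and show why they cannot give Theorem 1 with bounded look-ahead. The new method is developed in §§ 2.3–2.6, and § 2.7 gives a variant with $E\succeq0$. Descent properties are derived in § 3.

## 2. Solving modified equations using Lanczos tridiagonalization

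### 2.1. The modified system

Let $G$ be symmetric and $g\ne0$. Throughout § 2 we scale so that $\|g\|=1$; all norms are 2-norms. With $v_0=0$ and $v_1=-g$, the Lanczos process is

$$\beta_{j+1}v_{j+1}=Gv_j-\alpha_jv_j-\beta_jv_{j-1},\qquad \alpha_j=v_j^TGv_j,$$

where $\beta_{j+1}\ge0$ normalizes $v_{j+1}$. It ends at the first index $s$ with $\beta_{s+1}=0$. For $q\le s$, the matrix $V_q=(v_1,\dots,v_q)$ has orthonormal columns. The matrix $T_q=V_q^TGV_q$ is tridiagonal, with diagonal $\alpha_j$ and positive subdiagonal $\beta_j$, so its eigenvalues are simple.

Arithmetic is assumed exact. This includes the scalar tasks of finding eigenvalues of tridiagonal matrices and solving an equation in one unknown. Storage is counted in $n$-vectors; the $2q-1$ numbers defining $T_q$ are kept as well.

**THEOREM 1.** *Let $\delta>0$ and $0<\varepsilon\le1$. There is a method that makes one pass of the Lanczos process, uses no other products with $G$, stores $O(1/\varepsilon)$ vectors, and has the following property. If it is stopped after any number $q\le s$ of steps, it returns $p=V_qy$, where, for some symmetric matrix $E$,*

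$$(T_q+E)y=e_1,\qquad T_q+E\succeq\delta I,\qquad \|E\|\le(1+\varepsilon)\,\mu_\delta(T_q).$$

*The constant in the storage bound is absolute, and neither $q$ nor a bound on $\|G\|$ is needed in advance.*

In particular, $p$ is the conjugate-gradient iterate whenever $T_q\succeq\delta I$. The proof is completed in § 2.6.

**COROLLARY 1.** *If $q=s$, then $(G+\Omega)p=-g$ for a symmetric $\Omega$ with $G+\Omega\succeq\delta I$ and $\|\Omega\|\le(1+\varepsilon)\mu_\delta(G)$.*

*Proof.* The range of $V_s$ and its orthogonal complement are invariant under $G$, and $\mu_\delta(T_s)\le\mu_\delta(G)$. Take $\Omega=V_sEV_s^T+\mu_\delta(G)(I-V_sV_s^T)$. □

### 2.2. Modifications with bounded look-ahead

We say that a rule for choosing a symmetric $E$ has *look-ahead $m$* if row $j$ of $E$ is determined by the leading submatrix $T_{j+m}$ of $T$ (by $T$ itself, if its order is smaller). The rule is *consistent* if $T+E\succeq0$ always, and $E=0$ whenever $T\succeq\delta I$. Nash's algorithm is consistent and has look-ahead 1. So are the two variants proposed by Ansari-Önnestam, Forsgren and Gill.

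Consider the following block form of a Gerschgorin shift. Let $i$ be the largest index with $T_i\succeq\delta I$, or zero if there is none. Divide the indices into the blocks $\{1,\dots,i\}$, $\{i+1,i+2\}$, $\{i+3,i+4\},\dots$, the last of which may be a single index. To each diagonal block $C$ of $T$ add $\mu_\delta(C)I$. For each $\beta_j$ that joins two blocks, add $\beta_j$ to diagonal elements $j-1$ and $j$.

**THEOREM 2.** *This rule is consistent and has look-ahead 1. The matrix $E$ is diagonal and nonnegative, $T+E\succeq\delta I$, and*

$$\|E\|\le\min\{\mu_\delta(T)+\zeta,\ \delta+\gamma+2\zeta\}.$$

*Proof.* The $j$th diagonal element of $E$ depends only on $T_{j+1}$, and $E=0$ if $T\succeq\delta I$. The matrix $T+E$ is the direct sum of the blocks $C+\mu_\delta(C)I\succeq\delta I$, plus a semidefinite term $\beta_j(e_{j-1}+e_j)(e_{j-1}+e_j)^T$ for each joining element.

Each index meets at most one joining element. The block $T_i$ has $\mu_\delta(T_i)=0$. Every other block has order at most 2, so $\mu_\delta(C)\le\delta+\gamma+\zeta$. By interlacing, also $\mu_\delta(C)\le\mu_\delta(T)$. □

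The additive term cannot be removed by looking further ahead.

**THEOREM 3.** *Let $m\ge1$, $\kappa_m=4\sin^2(\pi/(4m+2))$ and $0<\eta<\kappa_m$. For each $\beta\in(0,1]$ and all sufficiently small $\delta$, there is a Lanczos matrix $T$ of order $m+2$ with $\zeta=1$ and $\mu_\delta(T)\le2\beta$, on which every consistent rule with look-ahead $m$ has $\|E\|\ge\kappa_m-\eta$. The norm of $T$ is bounded in terms of $m$ and $\eta$ alone.*

*Proof.* Let $L$ be tridiagonal of order $m+1$, with diagonal $(1,2,\dots,2,1)$ and unit subdiagonal. Its least eigenvalue is zero. Deleting its first or its last row and column leaves a matrix with least eigenvalue $2-2\cos(\pi/(2m+1))=\kappa_m$.

Put $C=L-(\kappa_m-\eta)I$. The leading and trailing submatrices of $C$ of order $m$ are positive definite. Hence we can choose $t\ge1$ with $C+te_1e_1^T\succ0$. Let

$$T=\begin{pmatrix}\beta^2/t&\beta e_1^T\\ \beta e_1&C+te_1e_1^T\end{pmatrix}.$$

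This is the Lanczos matrix for $G=T$, $v_1=e_1$. Its two diagonal blocks are positive definite, so $\lambda_{\min}(T)\ge-\beta$. The Schur complement of its first element is $C$, so $T_{m+1}\succ0$.

Let $\delta<\min\{\beta,\lambda_{\min}(T_{m+1})\}$. Raising the last diagonal element of $T$ far enough gives a matrix $\succeq\delta I$ with the same $T_{m+1}$. The first row of $E$ must therefore be zero. Now $T+E\succeq0$ implies $C+E'\succeq0$, where $E'$ is the trailing block of $E$. Thus $\|E\|\ge\kappa_m-\eta$. □

Since $\kappa_1=1$, the coefficient of $\zeta$ in the bound $\mu_\delta(T)+\zeta$ is best possible. Letting $\beta\to0$ shows that $\|E\|/\mu_\delta(T)$ is unbounded for every fixed look-ahead, even if $E$ is not diagonal. We therefore give up fixing $E$ row by row.

### 2.3. A rational modification of a tridiagonal matrix

Fix an odd integer $N\ge1$ and a threshold $\Delta>0$. Let $T$ be symmetric tridiagonal of order $j$, with positive subdiagonal $\beta_2,\dots,\beta_j$ and eigenvalues $\lambda_1<\dots<\lambda_j$. In this subsection we assume that $\lambda_k>0$ for all $k\ge2$. For these $k$ put

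$$\xi_k=1/\lambda_k,\qquad \rho_k=\lambda_1\xi_k<1,$$

and define numbers $h_i$ by $\prod_{k\ge2}(1-z\xi_k)^{-1}=\sum_{i\ge0}h_iz^i$. Let

$$c=\max\{\lambda_1,\ \Delta,\ -\lambda_1/N\},\qquad d=c-\lambda_1,\qquad \Phi(T)=d\sum_{i=1}^N\lambda_1^{i-1}h_i .$$

We define $B(T)$ to have the eigenvectors of $T$ and the eigenvalues

$$b_1=c,\qquad b_k=\frac{c\lambda_k}{c-d\rho_k^N}\quad(k\ge2).$$

The denominators are positive: either $\rho_k^N\le0$, or $0<\rho_k<1$ and $d<c$. If $T$ is nonsingular, then $B(T)^{-1}=T^{-1}-(d\lambda_1^N/c)\,T^{-N-1}$.

Direct calculation gives, for $k\ge2$,

$$b_k-\lambda_k=\frac{d\lambda_1\rho_k^{N-1}}{c-d\rho_k^N}, \tag{2}$$

$$\frac{c}{b_k}=\rho_k+(1-\rho_k)\Phi_k,\qquad\text{where }\ \Phi_k=d\xi_k(1+\rho_k+\dots+\rho_k^{N-1}). \tag{3}$$

**LEMMA 1.** (i) *$|b_k-\lambda_k|\le d$ for all $k$.*

(ii) *$\Phi(T)\ge\Phi_k\ge d/(2\lambda_k)$ for $k\ge2$.*

(iii) *If $\Phi(T)\le1$, then $b_k\ge c$ for all $k$.*

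*Proof.* (i) We have $b_1-\lambda_1=d$, so let $k\ge2$. If $\lambda_1\ge0$, the numerator of (2) lies in $[0,d\lambda_1]$ and the denominator is at least $c-d=\lambda_1$. If $\lambda_1<0$, put $x=-\rho_k>0$. Since $c\ge|\lambda_1|/N$ and $d\ge|\lambda_1|$, the denominator is at least

$$|\lambda_1|(1/N+x^N)\ge|\lambda_1|x^{N-1},$$

by the arithmetic-geometric mean inequality.

(ii) We claim that $\Sigma=\sum_{i=1}^N\lambda_1^{i-1}h_i$ is nondecreasing in each $\xi_k\ge0$, for fixed $\lambda_1$. This is clear if $\lambda_1\ge0$. Otherwise

$$\Sigma=\lambda_1^{N-1}H_N(1/\lambda_1,\xi_2,\dots,\xi_j)-1/\lambda_1,$$

where $H_N$ is the sum of all monomials of degree $N$, and $\lambda_1^{N-1}>0$. We use a representation familiar from proofs of the positivity theorem of Hunter (1977). If $Z_1,\dots,Z_j$ are independent standard exponential random variables, then $\mathbb E Z_k^i=i!$, and hence

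$$N!\,H_N(x_1,\dots,x_j)=\mathbb E\,(x_1Z_1+\dots+x_jZ_j)^N .$$

As $N$ is odd and $Z_k\ge0$, this is nondecreasing in every $x_k$. The claim follows.

Replacing all the $\xi$'s except $\xi_k$ by zero gives $\Phi(T)\ge\Phi_k$. The sum in parentheses in (3) is at least 1 if $\rho_k\ge0$. If $\rho_k=-x<0$, it equals $(1+x^N)/(1+x)\ge\frac12$.

(iii) By (3) and (ii), $1-c/b_k=(1-\rho_k)(1-\Phi_k)\ge0$. □

The next lemma gives a formula for the modified solution, valid even for singular $T$. It also explains the meaning of $\Phi$.

**LEMMA 2.** *Let $\chi(z)=\prod_{k\ge2}(\lambda_k-z)$, and expand $\operatorname{adj}(T-zI)e_1/\chi(z)=\sum_{i\ge0}u_iz^i$ about $z=0$. Then*

$$B(T)^{-1}e_1=\frac1c\Big(u_0-d\sum_{i=1}^N\lambda_1^{i-1}u_i\Big). \tag{4}$$

*The last component of this vector is zero if and only if $\Phi(T)=1$.*

*Proof.* The expanded function is $(\lambda_1-z)(T-zI)^{-1}e_1$. It multiplies the first eigencomponent of $e_1$ by 1, and the $k$th by

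$$\frac{\lambda_1-z}{\lambda_k-z}=\rho_k-(1-\rho_k)\sum_{i\ge1}\xi_k^iz^i .$$

The right-hand side of (4) therefore multiplies the first eigencomponent by $1/c$, and the $k$th by $(\rho_k+(1-\rho_k)\Phi_k)/c$. By (3), the latter is $1/b_k$.

The last component of $\operatorname{adj}(T-zI)e_1$ is the constant $(-1)^{j-1}\beta_2\cdots\beta_j$, and $1/\chi(z)=\xi_2\cdots\xi_j\sum_i h_iz^i$. So the last component of (4) is

$$(-1)^{j-1}\beta_2\cdots\beta_j\,\xi_2\cdots\xi_j\,(1-\Phi(T))/c .\qquad\square$$

### 2.4. Computing the modified solution

Call $T$ *regular* if $\lambda_k>0$ for all $k\ge2$ and $\Phi(T)<1$. Call it *critical* if $\lambda_k>0$ for all $k\ge2$ and $\Phi(T)=1$. The matrix $T_1$ is regular, since $\Phi(T_1)=0$.

A Lanczos step may lose regularity abruptly. We can recover the point at which it was lost by raising the newest diagonal element.

**LEMMA 3.** *If $T_{j-1}$ is regular and $T_j$ is not, there is an $\hat\alpha\ge\alpha_j$ such that $\hat T=T_j+(\hat\alpha-\alpha_j)e_je_j^T$ is critical.*

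*Proof.* Let $T(\alpha)$ be $T_j$ with last diagonal element $\alpha$. As $\alpha\to\infty$, its largest eigenvalue tends to infinity and the others tend to the eigenvalues of $T_{j-1}$. Hence $\Phi(T(\alpha))\to\Phi(T_{j-1})$, and $T(\alpha)$ is regular for large $\alpha$. Regularity is an open condition, so there is a largest $\hat\alpha\ge\alpha_j$ at which it fails.

By continuity $\lambda_2(\hat T)\ge0$. If $\lambda_2(\hat T)=0$, then $\lambda_1(\hat T)<0$, so $d>\Delta$ near $\hat\alpha$. Lemma 1(ii) then gives $\Phi(T(\alpha))\to\infty$ as $\alpha\downarrow\hat\alpha$, which is impossible. Thus $\lambda_2(\hat T)>0$, and continuity gives $\Phi(\hat T)=1$. □

To form the search direction without the earlier Lanczos vectors, define the vector polynomial

$$w_j(z)=V_j\operatorname{adj}(T_j-zI)e_1.$$

The $i$th component of $\operatorname{adj}(T_j-zI)e_1$ is $(-1)^{i-1}\beta_2\cdots\beta_i$ times the principal minor of $T_j-zI$ in rows $i+1,\dots,j$. Expanding these minors along their last row gives

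$$w_j(z)=(\alpha_j-z)w_{j-1}(z)-\beta_j^2w_{j-2}(z)+(-1)^{j-1}\beta_2\cdots\beta_j\,v_j, \tag{5}$$

with $w_{-1}=w_0=0$.

The coefficients of $z^0,\dots,z^N$ in $w_j$ depend only on $v_j$ and the same coefficients of $w_{j-1}$ and $w_{j-2}$. They may overwrite those of $w_{j-2}$. By (4), the vector $V_jB(T_j)^{-1}e_1$ is a linear combination of them, with weights computed from $T_j$. Replacing $\alpha_j$ by $\hat\alpha$ merely adds $(\hat\alpha-\alpha_j)w_{j-1}$ to $w_j$.

**ALGORITHM M** (modified Lanczos method with parameters $N$ and $\Delta$). Start with $j=1$.

M1. (Lanczos step). Compute $\alpha_j$, and use (5) to obtain the coefficients of $z^0,\dots,z^N$ in $w_j$.

M2. (regular case). If $T_j$ is regular, the direction for step $j$ is $p=V_jB(T_j)^{-1}e_1$. If another step is wanted and $\beta_{j+1}\ne0$, set $j\leftarrow j+1$ and return to M1.

M3. (critical case). If $T_j$ is not regular, find $\hat T$ as in Lemma 3, set $p=V_jB(\hat T)^{-1}e_1$, and terminate. This $p$ is the direction for every step $q\ge j$.

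The algorithm stores $2N+2$ vectors in addition to $p$ and those of the Lanczos recurrence.

As an example, let $N=1$, $\Delta\le1/\sqrt2$, $\alpha_1=\alpha_2=0$ and $\beta_2=1$. Then $\Phi(T_2)=2$, and step M3 finds $\hat\alpha=1/\sqrt2$. The eigenvalues of $\hat T$ are $-1/\sqrt2$ and $\sqrt2$, so $B(\hat T)=I/\sqrt2$ and $p=\sqrt2\,v_1$.

### 2.5. Bounds on the modification

The essential point is that the direction from step M3 remains valid for all later matrices $T_q$, although the algorithm has not seen them.

**THEOREM 4.** *Let $p$ be the direction that Algorithm M assigns to step $q\le s$, and let $0<\theta<1$. Then $p=V_qy$, and there is a symmetric $E$ such that*

$$(T_q+E)y=e_1,\qquad T_q+E\succeq\theta\Delta I,\qquad \|E\|\le\frac{1+\theta}{1-\theta}\Big(1+\frac1N\Big)\mu_\Delta(T_q).$$

*Proof.* If $p$ comes from M2, take $E=B(T_q)-T_q$. By Lemma 1, $B(T_q)\succeq\Delta I$ and

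$$\|E\|=d=\max\{0,\ \Delta-\lambda_1,\ -(1+1/N)\lambda_1\}\le(1+1/N)\mu_\Delta(T_q).$$

Now suppose that $p$ comes from M3 at step $j\le q$. The symbols $\lambda_k,b_k,c,d$ refer to $\hat T$. Let $\omega_k$ be the square of the first component of its $k$th normalized eigenvector. Put $\ell=\lambda_{\min}(T_q)$ and $D=c-\ell$.

Since $\hat T\succeq T_j$, interlacing gives $\ell\le\lambda_1$. Since $\Phi(\hat T)=1$, we have $d>0$, so $c=\max\{\Delta,-\lambda_1/N\}$. Therefore

$$0<d\le D\le(1+1/N)\mu_\Delta(T_q).$$

Define

$$\sigma=\frac{1+\theta}{1-\theta}D,\qquad A=T_q+\sigma I,\qquad a_k=\lambda_k+\sigma,\qquad \eta=\lambda_{\min}(A).$$

Then $\eta=c+\sigma-D=c+\theta(\sigma+D)>0$. Lemma 1 gives

$$b_k\ge c,\qquad 0<a_k-b_k\le\sigma+D\le2\sigma . \tag{6}$$

*The modification.* Let $\hat y=B(\hat T)^{-1}e_1$, and let $y$ be $\hat y$ extended by zeros to length $q$. By Lemma 2 the last component of $\hat y$ vanishes. Hence $T_qy$ is $\hat T\hat y$ extended by zeros. The vector $r=Ay-e_1$ thus satisfies

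$$r^Ty=\sum_k\omega_k\frac{a_k-b_k}{b_k^2}>0,\qquad \|r\|^2=\sum_k\omega_k\frac{(a_k-b_k)^2}{b_k^2}\le2\sigma\,r^Ty . \tag{7}$$

We take the symmetric rank-one correction

$$E=\sigma I-\frac{rr^T}{r^Ty}.$$

Then $(T_q+E)y=Ay-r=e_1$, and $\|E\|\le\sigma$ by (7). It remains to bound the eigenvalues of $T_q+E$ from below.

*A quadrature bound.* For $i\le j-1$, the vector $T_q^ie_1$ is $\hat T^ie_1$ extended by zeros. Consequently

$$e_1^T\psi(T_q)e_1=\sum_k\omega_k\psi(\lambda_k)$$

for every polynomial $\psi$ of degree at most $2j-2$. Choose

$$\psi(\lambda)=\frac{1+(\lambda-\ell)P(\lambda)^2/\eta}{\lambda+\sigma},\qquad P(\lambda)=\prod_{k\ge2}\frac{\lambda_k-\lambda}{\lambda_k+\sigma}.$$

The numerator vanishes at $\lambda=-\sigma$, because $P(-\sigma)=1$ and $\eta=\ell+\sigma$. So $\psi$ is a polynomial of degree $2j-2$.

On the spectrum of $T_q$ we have $\psi(\lambda)\ge1/(\lambda+\sigma)$. Also $\psi(\lambda_k)=1/a_k$ for $k\ge2$. Since $0\le P(\lambda_1)\le1$,

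$$\psi(\lambda_1)\le\frac{1+(\lambda_1-\ell)/\eta}{a_1}=\frac1\eta .$$

It follows that

$$e_1^TA^{-1}e_1\le\frac{\omega_1}{\eta}+\sum_{k\ge2}\frac{\omega_k}{a_k}. \tag{8}$$

*Positive definiteness.* From $r=Ay-e_1$ and (8),

$$r^Ty-r^TA^{-1}r=e_1^Ty-e_1^TA^{-1}e_1\ \ge\ \omega_1\Big(\frac1c-\frac1\eta\Big)+\sum_{k\ge2}\omega_k\Big(\frac1{b_k}-\frac1{a_k}\Big). \tag{9}$$

Let $\nu=\theta c/\eta$. We compare (9) term by term with the sum for $r^Ty$ in (7). For the first term, (6) gives

$$\frac1c-\frac1\eta=\nu\,\frac{\sigma+D}{c^2}\ge\nu\,\frac{a_1-b_1}{b_1^2}.$$

For $k\ge2$, (6) gives $\nu a_k/b_k\le\theta(c+\sigma+D)/\eta\le1$, and so

$$\frac1{b_k}-\frac1{a_k}=\frac{a_k-b_k}{a_kb_k}\ge\nu\,\frac{a_k-b_k}{b_k^2}.$$

Thus $r^TA^{-1}r\le(1-\nu)\,r^Ty$. By the Cauchy–Schwarz inequality, $rr^T\preceq(r^TA^{-1}r)A$. Hence

$$T_q+E=A-\frac{rr^T}{r^Ty}\succeq\nu A\succeq\nu\eta I=\theta cI\succeq\theta\Delta I.\qquad\square$$

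The algorithm does not depend on $\theta$, and never forms $E$. With $N=1$ and $\theta=\frac13$, four extra vectors already give $T_q+E\succeq\frac13\Delta I$ and $\|E\|\le4\mu_\Delta(T_q)$.

### 2.6. Attaining the exact tolerance

In Theorem 4 the eigenvalue bound $\theta\Delta$ is smaller than the threshold $\Delta$. This matters only when $\mu_\delta(T_q)$ is at most a moderate multiple of $\delta$. A short list of fixed shifts covers that range.

*Proof of Theorem 1.* Let $N$ be the least odd integer with $N\ge8/\varepsilon$, and run Algorithm M with $\Delta=N\delta$. Define the shifts

$$\tau_0=0,\qquad \tau_i=\tfrac12\delta(1+\sqrt\varepsilon)^i\quad(1\le i\le J),$$

where $J$ is the least index with $\tau_J\ge N^2\delta$. In the same Lanczos pass, use (5) and its derivative to update $w_j(-\tau_i)$ and $w_j'(-\tau_i)$. These updates continue even if Algorithm M has terminated. They require four vectors per shift, and $J=O(\varepsilon^{-1/2}\log(2/\varepsilon))$. The total storage is therefore $O(1/\varepsilon)$.

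Let $\tau$ be one of the shifts, with $S=T_q+\tau I\succ0$. Since $w_q(z)/\det(T_q-zI)=V_q(T_q-zI)^{-1}e_1$, the stored vectors yield $V_qS^{-1}e_1$ and $V_qS^{-2}e_1$. For any $t>-\lambda_{\min}(S)$ we can thus form

$$p=V_q\,b(S)^{-1}e_1,\qquad b(x)=\frac{x^2}{x+t}.$$

The corresponding modification is $E=b(S)-T_q$. Its eigenvalues are

$$\tau+b(x)-x=\tau-\frac{tx}{x+t}, \tag{10}$$

where $x$ runs over the eigenvalues of $S$. Write $\mu=\mu_\delta(T_q)$ and $x_1=\lambda_{\min}(S)$. There are three cases.

a) $\mu\le\delta/2$. Take $\tau=0$ and $t=-x_1\mu/\delta$. If $\mu=0$, then $E=0$. Otherwise $x_1=\delta-\mu\ge2|t|$ and $b(x_1)=\delta$. For $x\ge2|t|$, the function $b$ is increasing, while (10) is positive and decreasing. Hence $b(S)\succeq\delta I$ and $\|E\|=\delta-x_1=\mu$.

b) $\delta/2<\mu\le N^2\delta$. Take the least shift $\tau\ge\mu$. Then $x_1=\delta+z$, where $0\le z=\tau-\mu\le\sqrt\varepsilon\,\mu$. Choose the largest $t\in[0,2\mu]$ with $b(x_1)\ge\delta$; the value $t=0$ qualifies. As $b$ is increasing for $x>0$, we have $b(S)\succeq\delta I$.

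The expression (10) is nonincreasing in $x$. It lies between $\tau-t\ge-\mu$ and its value at $x_1$, which is $\mu+b(x_1)-\delta$. Either $b(x_1)=\delta$, or $t=2\mu$ and

$$b(x_1)-\delta=\frac{z^2+\delta(z-2\mu)}{x_1+2\mu}\le\frac{\varepsilon\mu}2 .$$

In both cases $\|E\|\le(1+\varepsilon)\mu$.

c) $\mu>N^2\delta$. Return the direction of Algorithm M, and apply Theorem 4 with $\theta=1/N$. Then $\theta\Delta=\delta$ and $\mu_\Delta(T_q)\le\mu+N\delta\le(1+1/N)\mu$. So

$$\frac{\|E\|}{\mu}\le\frac{(1+1/N)^3}{1-1/N}\le\exp\Big(\frac3N+\frac1{N-1}\Big)\le e^{0.52\varepsilon}\le1+\varepsilon .\qquad\square$$

### 2.7. A semidefinite modification

Nash's modification only adds curvature, whereas ours may be indefinite. At the cost of a larger constant, this property can be retained.

Take $N=2$ and $c=\max\{\lambda_1,\Delta,-3\lambda_1\}$ in § 2.3. Add the condition $-\lambda_1h_1<\frac12$ to the definition of a regular matrix, and $-\lambda_1h_1\le\frac12$ to that of a critical matrix.

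**THEOREM 5.** *With these changes, Algorithm M stores six extra vectors, and Theorem 4 holds with $E\succeq0$ and with the factor $1+1/N$ replaced by 4.*

*Proof.* We first show that, for a regular or critical matrix, $0\le b_k-\lambda_k\le d$ and $b_k\ge c$. For $\lambda_1\ge0$ the proof of Lemma 1 gives this, without using the parity of $N$.

Let $\lambda_1<0$. Then $|\lambda_1|\le c/3$, $4|\lambda_1|\le d\le4c/3$ and $|\rho_k|\le|\lambda_1|h_1\le\frac12$. The denominator in (2) is at least $2c/3$, and the numerator lies in $[0,dc/6]$. This proves the first assertion. Since $h_2\le h_1^2$ and $\xi_k\le h_1\le1/(2|\lambda_1|)$,

$$\Phi(T)\ge dh_1(1-|\lambda_1|h_1)\ge d\xi_k(1-|\lambda_1|\xi_k)=\Phi_k . \tag{11}$$

So $b_k\ge c$ by (3).

Lemma 2 is unchanged. In Lemma 3, the case $\lambda_2(\hat T)=0$ is excluded because $|\lambda_1|h_1$ would be unbounded as $\alpha\downarrow\hat\alpha$. At $\hat\alpha$, therefore, either $\Phi=1$ or $-\lambda_1h_1=\frac12$. In the second case (11) gives $\Phi\ge d/(4|\lambda_1|)\ge1$, so again $\Phi=1$.

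The proof of Theorem 4 now applies with $d,D\le4\mu_\Delta(T_q)$. In the regular case $E=B(T_q)-T_q\succeq0$. In the critical case $a_k-b_k\le\sigma$, so (7) improves to $\|r\|^2\le\sigma r^Ty$, and $E\succeq0$. □

## 3. Methods for unconstrained minimization

In a truncated-Newton method the inner iteration may be stopped at any step. Nash (1984, Theorem 3) showed that his method always gives a descent direction, but a bound on the pivots does not control its length. For example, let $L$ be unit lower bidiagonal of order $q$ with subdiagonal elements 2, and let $T=LL^T$. All pivots equal 1, so $T$ is not modified when $\delta\le1$. Yet $\|T\|\le9$ and $e_1^TT^{-1}e_1\ge4^{q-1}$.

The eigenvalue bound in Theorem 1 gives estimates that do not depend on $q$. We now drop the scaling $\|g\|=1$, so that $p=\|g\|V_qy$.

**THEOREM 6.** *If $\|G\|\le M$ and $g\ne0$, then every direction $p$ from Theorem 1 satisfies*

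$$-g^Tp\ge\delta\|p\|^2,\qquad -g^Tp\ge\frac{\|g\|^2}{3M+2\delta}.$$

*In particular, $\|p\|\le\|g\|/\delta$, and the cosine of the angle between $p$ and $-g$ is at least $(\delta/(3M+2\delta))^{1/2}$.*

*Proof.* The eigenvalues of $T_q+E$ lie between $\delta$ and $M+2(M+\delta)$. Moreover,

$$-g^Tp=\|g\|^2\,y^T(T_q+E)y=\|g\|^2\,e_1^T(T_q+E)^{-1}e_1.$$

The two expressions give the two inequalities. The first inequality bounds $\|p\|$, and their product bounds the angle. □

## 4. Conclusions

One Lanczos pass with $O(1/\varepsilon)$ stored vectors suffices to solve a modified system whose eigenvalues are at least $\delta$, with a modification within a factor $1+\varepsilon$ of the least possible. No consistent rule with bounded look-ahead achieves any constant factor. Among consistent rules with look-ahead 1, a diagonal modification attains $\mu_\delta(T)+\zeta$, and the coefficient of $\zeta$ cannot be reduced.

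The results concern exact arithmetic. We have not analyzed rounding errors or made numerical tests, and we do not know whether the storage bound has the best dependence on $\varepsilon$.
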